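# Dynamic Staffing without a Forecast Model: Cross-Trained Workers under Ordered Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform hires workers irrevocably from shrinking pools to meet demands at several stations, while its forecasts improve. Known optimal policies must be told in advance how the forecasts will improve. We give guarantees that need no such knowledge and do not depend on the size of the pool–station network. They require that the pools have a known ranking by attrition rate and that hired workers can be assigned to stations at the end. The benchmark knows the forecast model and, as in Feng, Manshadi, Niazadeh and Neyshabouri (2025), fixes each worker's station at hiring.

Our main theorem concerns indivisible workers who leave at random. Given daily caps on staffing, one greedy rule stochastically dominates every benchmark policy that obeys the caps, including policies that know all future caps and attrition rates. Three results follow in the fluid model.

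- For nested prediction intervals of unknown future width, we are within a factor $1/(1-\kappa^\beta)$ of the egalitarian minimax cost. Here $\beta$ is an integer supply factor and $\kappa<1$ is the largest critical fractile.
- For one station, we determine the exact trade-off between competitive ratio, additive regret and supply.
- For any finite Bayesian forecast process, today's forecast and the availability curves suffice for a ratio arbitrarily close to 2. This uses a constant supply factor and incurs an additive term that is exponentially small in that factor.

## 1. Introduction

Ordering early secures supply, and ordering late allows the use of better forecasts. The classical treatment of this trade-off starts from a probabilistic model of forecast revisions (Hausman and Peterson 1972, Heath and Jackson 1994, Wang et al. 2012). Such a model is difficult to supply when forecasts come from a changing mix of learning systems.

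Feng et al. (2025), henceforth FMNN, propose an alternative motivated by last-mile delivery. An adversary reveals a prediction interval each day, and the platform hires from pools whose members drift away. FMNN obtain a minimax optimal policy by solving a linear program and emulating its solution online.

**What the platform still has to know.** That program takes as input the width of every future interval and every future availability rate. It also treats workers as a fluid, and it lets every pool serve every station. The widths are themselves a model of forecast evolution: they say on which day each station's uncertainty will be resolved. We therefore ask:

> *How well can a platform staff a network if it sees the current forecast and knows nothing about how later forecasts will improve?*

There are two difficulties. The platform must decide how far to hire ahead of confirmed demand. It must also decide which pools to spend, which is an online matching problem. We show that the second difficulty can be removed entirely, and we determine the cost of the first exactly for one station.

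**Our main contributions.** Call a policy *dedicated* if it fixes a worker's station when hiring, as in FMNN. Our policies are *flexible*: hiring is irrevocable, but stations are assigned at the end. With one station the two notions coincide. We assume that the pools have a known ranking by attrition rate.

> **(Informal) Main Result.** On every network, hiring the least patient workers who fit under today's staffing caps is at least as good as every dedicated policy that obeys the same caps, even one that knows all future caps and attrition rates.

This is Theorem 1. It is exact and uses no fluid approximation. It reduces policy design to the choice of caps, and in the fluid model we obtain the following results. Write $c$ and $C$ for the unit costs of understaffing and overstaffing, and $\kappa=c/(c+C)$.

1. **Interval predictions on networks (Theorem 2).** Given only a cost target, we meet it whenever a fully informed dedicated policy can. Given no target, but tomorrow's attrition rates and an integer multiple $\beta$ of the supply, we have competitive ratio $1/(1-\kappa^\beta)$ for the largest station cost.
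2. **The exact value of knowing the accuracy (Theorem 3).** For one station we characterize all achievable combinations of ratio, regret and supply. With no extra supply, the best ratio is $1+c/C$. The best regret is a fraction $\kappa/e$ of the cost of having no forecasts.
3. **Bayesian forecasts (Theorem 4).** Demands and forecasts may be correlated arbitrarily on a finite probability space. With known availability curves, we approach ratio 2 for the expected total cost, with additive error proportional to $\delta$ and supply factor $O(\log(1/\delta))$. This dependence on $\delta$ is necessary.

Without the ranking, the fluid guarantees still hold for known availability curves, at an additional logarithmic factor in supply (Proposition 2). Section 2.1 shows why flexibility and the dedicated benchmark are needed.

### 1.1. Summary of our Techniques

**Stand-in workers.** Suppose the benchmark hires worker $a$ and saves worker $b$ for later, while we hire $b$. We can recover $b$ at any time by hiring $a$ and exchanging them, so $a$ stands in for $b$. A matroid argument shows that a stand-in is always at least as patient as the worker replaced, however long the chain of exchanges. We can then couple departures so that we lose an option only when the benchmark loses it too.

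**Plans built in hindsight.** By Theorem 1, analyzing a rule for the caps only requires exhibiting one good plan after the fact. For intervals, we add a few solutions of FMNN's program. For Bayesian forecasts, we keep a separate plan for each demand scenario and use the one for the realized demand.

### 1.2. Practical & Managerial Insights

Cross-training is usually valued for pooling risk after demand is known. Here it also replaces knowledge of the forecasting system. In Theorem 2 the assignment can even be made before demand is observed.

A small surplus of supply is also useful. For one station with $c=C$, Theorem 3 gives the following exact trade-off, rounded to three decimals.

| Competitive ratio | 2 | 1.5 | 1.25 | 1.1 |
|---|---|---|---|---|
| Supply factor needed | 1 | 1.054 | 1.198 | 1.488 |

Related work and the sources of our tools are discussed in Section EC.1.

## 2. Preliminaries

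**Setting & notations.** There are $n$ pools, $m$ stations and $T$ hiring days. Pool $i$ starts with $s_i>0$ workers, who can work at a given subset of the stations. At the start of day $t$, each available worker of pool $i$ leaves for good with probability $q_{it}$, independently of everything else. The platform then sees who remains and hires. Hired workers do not leave. Put $\rho_{it}=\prod_{\tau\le t}(1-q_{i\tau})$ and $q_{i,T+1}=1$.

On day $T+1$ the demand vector $d\ge0$ is revealed, and every hired worker works at one compatible station. If station $j$ receives $y_j$ workers, its cost is
$$c_j(d_j-y_j)^++C_j(y_j-d_j)^+,\qquad c_j,C_j>0.$$
Put $\kappa_j=c_j/(c_j+C_j)$ and $\kappa=\max_j\kappa_j$. The *egalitarian* cost is the maximum of the station costs, and the *utilitarian* cost is their sum.

**Assumption 1 (Ordered attrition).** *For $2\le t\le T$ we have $q_{1t}\ge q_{2t}\ge\dots\ge q_{nt}$, and the platform knows this numbering.*

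**Fluid model.** Here workers are divisible and exactly a fraction $q_{it}$ leaves. A *plan* is an array $x_{ijt}\ge0$ of hires, supported on compatible pairs with $\rho_{it}>0$. It is *feasible for supply $\beta s$* if
$$\sum_{j,t}x_{ijt}/\rho_{it}\le\beta s_i\quad\text{for all } i.$$
Its *tail* $x_j^{>k}=\sum_i\sum_{t>k}x_{ijt}$ is the amount hired for station $j$ after day $k$. The benchmark always has supply $s$. A policy with *supply factor* $\beta\ge1$ has supply $\beta s$.

**Caps.** Caps are numbers $0=K_{j0}\le K_{j1}\le\dots\le K_{jT}$. A plan or dedicated policy *obeys* them if its hires for station $j$ through day $t$ never exceed $K_{jt}$.

**Lemma 1 (Trimming).** *Given a plan $x$ and caps, skipping the hires that would exceed the caps gives a plan that obeys them. Its final level at station $j$ is $\min_{0\le k\le T}(K_{jk}+x_j^{>k})$.*

*Proof.* The levels satisfy $y_{jt}=\min\{K_{jt},\,y_{j,t-1}+\sum_ix_{ijt}\}$. Unroll this recursion. ∎

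**Interval predictions.** On day $t$ the platform sees intervals $[L_{jt},R_{jt}]\ni d_j$. They are nested over time, starting from known ranges with $L_{j0}\ge0$. Their widths are $\Delta_{jt}=R_{jt}-L_{jt}$.

Call a vector $(\Gamma_j)\ge0$ *attainable* for the widths $\Delta$ if some plan feasible for $s$ satisfies
$$\sum_i\sum_{t\le k}x_{ijt}\le R_{j0}-\Delta_{jk}+\frac{\Gamma_j}{C_j}\quad(1\le k\le T),\qquad x_j^{>0}\ge R_{j0}-\frac{\Gamma_j}{c_j}.\tag{1}$$
Subtracting the first constraint from the second gives
$$x_j^{>k}\ge\Delta_{jk}-\Gamma_j/C_j-\Gamma_j/c_j\qquad(1\le k\le T).\tag{2}$$
Let $\Gamma^*=\Gamma^*(\Delta)$ be the least $\Gamma$ for which $(\Gamma,\dots,\Gamma)$ is attainable. This is FMNN's program with compatibility constraints, and the next lemma is their argument.

**Lemma 2 (The benchmark).** *A dedicated policy that knows $\Delta$ and all rates can guarantee expected cost at most $\Gamma_j$ at every station if and only if $(\Gamma_j)$ is attainable. The egalitarian minimax cost of such policies is $\Gamma^*$.*

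*Proof.* For necessity, let $x$ be the policy's expected hires when all upper endpoints stay at $R_{j0}$. The demand may equal $R_0$. Alternatively, the adversary may freeze the lower endpoints after day $k$ and choose $d_j=R_{j0}-\Delta_{jk}$. These two possibilities give (1).

For sufficiency, trim a solution of (1) online to the caps $L_{jt}+\Gamma_j/C_j$. By (1), (2) and Lemma 1, the final level lies in $[R_{jT}-\Gamma_j/c_j,\ L_{jT}+\Gamma_j/C_j]$. This policy is deterministic, so the egalitarian statement follows as well. ∎

We compare ourselves with $\Gamma^*$ for the *realized* widths. Since $\Gamma^*$ is nondecreasing in the widths, our guarantees also hold for any valid upper bounds on them.

### 2.1. Discussion on the Model Primitives

**Ordered attrition.** Assumption 1 covers a single pool, pools with a common availability curve, pools with constant attrition rates, proportional hazards, and pools with hard booking deadlines. It places no restriction on the network.

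**Flexibility and the benchmark.** The following proposition, proved in Section EC.2, explains our modeling choices.

**Proposition 1.** *Consider fluid policies that do not know the future widths, and let $n=2^h$ with $h\ge2$.*

*(a) A dedicated policy with a finite competitive ratio against $\Gamma^*$ needs $\beta\ge h/8$ on some network with $n$ pools and one common, known availability curve.*

*(b) With one station and $n$ pools, the same bound holds if the ranking is unknown and rates are learned only one day ahead.*

*(c) Against flexible policies that know the widths, no finite ratio is possible for any $\beta$, even with three stations and deadline pools.*

## 3. Greedy Hiring Dominates Dedicated Planning

### 3.1. Indivisible Workers and Random Departures

Suppose the caps are integers, and give station $j$ the *slots* $(j,1),\dots,(j,K_{jt})$ on day $t$. A set of workers is *placeable* on day $t$ if it can be matched into compatible slots.

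> **Algorithm 1 (Greedy).** On day $t$, scan the available workers in increasing order of pool index. Hire a worker whenever the hired set remains placeable.

Greedy uses only today's caps and the numbering of the pools.

**Theorem 1.** *Suppose Assumption 1 holds, and fix integer caps. Let $P$ be any dedicated policy that obeys them. It may randomize and may know all caps and rates in advance, but it observes departures only as they occur. Let $y^P$ be its final staffing vector.*

*Then the runs of $P$ and Greedy can be coupled so that, with probability one, all of Greedy's workers can be assigned to compatible stations with*
$$y^P_j\le y_j\le K_{jT}\qquad\text{for every } j.$$

The placeable sets on day $t$ are the independent sets of a transversal matroid $M_t$ (see Oxley 2011). We first show that Greedy's early hires stay consistent with the ranking as the caps grow.

**Lemma 3.** *Let $H$ be Greedy's hired set at the end of day $t$, and let $a$ be a worker who is still available. Then $H+a$ is not placeable. If $H+a-b$ is placeable for some $b\in H$, then the pool index of $b$ is at most that of $a$.*

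*Proof.* The first claim holds because $a$ was rejected on day $t$. Let $Z$ be the unique circuit of $M_t$ in $H+a$, and let $i$ be the pool of $a$. Every $b$ as in the statement lies in $Z$. So it suffices to show that $Z$ has no member from a pool above $i$.

Suppose it has one. Let $b$ be the last such member to be hired, say on day $t'\le t$, and let $H'$ be the set hired before $b$.

Consider any other member of $Z$. If its pool is above $i$, it lies in $H'$. Otherwise it either lies in $H'$, or it was scanned before $b$ on day $t'$ and rejected. Hence $H'$ spans $Z-b$ in $M_{t'}$.

By Hall's theorem, $Z$ is adjacent to exactly $|Z|-1$ slots on day $t$, and $Z-b$ can fill all of them. In particular, $Z-b$ can fill all slots adjacent to $Z$ that exist on day $t'$. So $Z-b$ and $Z$ have the same rank in $M_{t'}$. It follows that $H'$ spans $b$ in $M_{t'}$, which contradicts the hiring of $b$. ∎

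#### 3.1.1. Proof of Theorem 1

Let $U$ be the set of workers who are hired or available in Greedy's run. Let $B$ be the set available in the run of $P$. Let $F$ be the set of slots that $P$ has filled, taking each station's slots in order. We maintain the following invariant:

$$B\subseteq U,\ \text{ and there is a matching }\nu\text{ of all of }F\text{ into }U\setminus B.\tag{3}$$

Use the same departures in both runs on day 1, so that (3) holds with $F=\emptyset$.

**Hiring.** Greedy's hires do not change $U$. When $P$ hires $b\in B$ for a slot, remove $b$ from $B$ and add this pair to $\nu$. This preserves (3).

**Stand-ins.** Consider the end of day $t$, and let $\mu$ match Greedy's hired set $H$ into the slots of that day. These slots include $F$, because $P$ obeys the caps.

Take $a\in\nu(F)\setminus H$. This worker is available in Greedy's run. Its component in $\mu\cup\nu$ is an alternating path that starts at $a$ with an edge of $\nu$. The path cannot end at a slot, since $H+a$ would then be placeable. So it ends at a worker $\sigma(a)\in H\setminus\nu(F)$.

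Different workers $a$ have disjoint paths. Exchanging along the path shows that $H+a-\sigma(a)$ is placeable. By Lemma 3 and Assumption 1, the departure probability of $\sigma(a)$ on day $t+1$ is at least that of $a$.

**Departures.** Give each worker $w$ who is available in Greedy's run an independent uniform variable $\xi_w\in[0,1]$. A worker leaves when its variable is at most its departure probability. In the run of $P$, a worker $b\in B$ uses

- $\xi_b$, if $b\notin H$;
- $\xi_a$, if $b=\sigma(a)$;
- a fresh variable, otherwise.

These variables are distinct, because $\sigma$ is injective and $\nu(F)$ is disjoint from $B$. So each run has the correct conditional law.

A worker of $B\setminus H$ leaves in both runs or in neither, so $B\subseteq U$ persists. If $a\in\nu(F)\setminus H$ leaves Greedy's run, then $\sigma(a)$ is not in the new set $B$. On the path of $a$, replace the edges of $\nu$ by those of $\mu$. The same slots stay matched, and $\sigma(a)\in H$ is used in place of $a$. This restores (3).

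**The end of the horizon.** Apply the departure step once more with $q_{i,T+1}=1$. Now $U=H$. Between $H$ and the final slots, $\nu$ covers $F$ and $\mu$ covers $H$.

The theorem of Mendelsohn and Dulmage (1958) says that if one matching covers a set on one side of a bipartite graph, and another covers a set on the other side, then some matching covers both sets. That matching is the required assignment. ∎

**Remark 1.** FMNN ask about removing the fluid relaxation. Consider one station with integer interval endpoints, and require that overstaffing never exceed an integer $o$. Every admissible policy then obeys the caps $L_t+o$, because the demand may equal $L_t$. So under Assumption 1, Greedy minimizes expected understaffing for every fixed prediction sequence and demand at once. This settles the version with a hard overstaffing limit. It does not settle the version that charges expected overstaffing.

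### 3.2. The Fluid Model and Arbitrary Availability Curves

In the fluid model, Greedy takes pools $1,\dots,n$ in turn and hires the largest available amount that remains placeable. This requires $n$ maximum-flow computations per day. A scaling argument, given in Section EC.2, yields the following.

**Corollary 1.** *Suppose Assumption 1 holds, and run fluid Greedy with supply $\beta s$ and any caps. For every plan $x$ that obeys the caps and is feasible for $\beta s$, the hired workers can be assigned so that $x_j^{>0}\le y_j\le K_{jT}$ for all $j$.*

The plan may be chosen after the horizon ends. In particular, it may depend on the realized demand.

**Proposition 2.** *Let the availability curves be arbitrary and known. The conclusion of Corollary 1 can be achieved online with supply $\theta\beta s$ in either of the following cases:*

*(a) $\tilde\rho\le\rho\le\theta\tilde\rho$ for some curves $\tilde\rho$ that satisfy Assumption 1;*

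*(b) $\theta=1+\ln(1/\rho_{\min})$, where $\rho_{\min}$ is the least positive $\rho_{it}$.*

*Proof.* (a) Simulate Greedy with curves $\tilde\rho$ and supply $\theta\beta s$. Every real plan feasible for $\beta s$ is feasible in the simulation. The simulated hires are feasible in reality with supply $\theta\beta s$.

(b) Simulate Greedy with pools $(i,t)$ of size $\beta s_i(\rho_{it}-\rho_{i,t+1})$, each fully available through day $t$ and gone afterwards. These pools are ordered by deadline.

A real plan hires at most $\beta s_i\rho_{it}$ from pool $i$ on days $t,\dots,T$. This is the total size of the simulated pools $(i,t),\dots,(i,T)$, so the plan is feasible in the simulation. Conversely, the simulated hires use real supply at most
$$\beta s_i\sum_{t:\rho_{it}>0}\Big(1-\frac{\rho_{i,t+1}}{\rho_{it}}\Big)\le\beta s_i\big(1+\ln(1/\rho_{\min})\big).\qquad∎$$

All upper bounds below therefore extend to such curves with the extra factor $\theta$. For the two pools in FMNN's 14-day experiment, case (a) applies with $\theta=1+e^{-5}<1.007$.

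## 4. Adversarial Predictions of Unknown Accuracy

### 4.1. Arbitrary Networks

For $1\le t\le T$, let $\Gamma^{(t)}$ be the value of $\Gamma^*$ when all widths after day $t$ are replaced by zero, and let $x^{(t)}$ be an optimal plan. Then
$$\Gamma^{(1)}\le\dots\le\Gamma^{(T)}=\Gamma^*.$$
The plan $x^{(t)}$ satisfies (2) for $k\le t$, with $\Gamma_j=\Gamma^{(t)}$. In this program, hires after day $t+1$ can be moved to day $t+1$. So $\Gamma^{(t)}$ can be computed from the widths seen so far and the rates through tomorrow.

**Theorem 2.** *Consider the fluid model under Assumption 1, with any network and any nested predictions containing the demand. Greedy's workers can be assigned with the following guarantees.*

*(a) With $\beta=1$ and caps $L_{jt}+\Gamma_j/C_j$, every station $j$ has cost at most $\Gamma_j$, provided that $(\Gamma_j)$ is attainable.*

*(b) With $\beta=1$ and caps $L_{jt}$, for every attainable $(\Gamma_j)$ there is an assignment with station costs at most $(1+c_j/C_j)\Gamma_j$.*

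*(c) Let $\beta\ge1$ be an integer and $\alpha=1/(1-\kappa^\beta)$. With caps $L_{jt}+\alpha\Gamma^{(t)}/C_j$, the egalitarian cost is at most $\alpha\Gamma^*$.*

*Proof.* For (a), apply Corollary 1 to the trimmed plan from Lemma 2. For (b), trim a solution of (1) to the caps $L_{jt}$. Its final level is at least $R_{jT}-\Gamma_j/C_j-\Gamma_j/c_j$, and Corollary 1 applies again.

For (c), put $v_l=\alpha(1-\kappa^l)$. Then $v_0=0$, $v_\beta=1$ and $v_l=\kappa v_{l-1}+\alpha(1-\kappa)$. For $1\le l\le\beta$, let $t_l$ be the last day $t$ with $\Gamma^{(t)}\le v_l\Gamma^*$, if there is one. The plan $x=\sum_lx^{(t_l)}$ is feasible for $\beta s$. Since $t_\beta=T$, it has $x_j^{>0}\ge R_{j0}-\Gamma^*/c_j$.

Fix $k\ge1$, and let $l\ge1$ be least with $\Gamma^{(k)}\le v_l\Gamma^*$. Then $t_l\ge k$ and $\Gamma^{(k)}\ge v_{l-1}\Gamma^*$. Using $\alpha\ge1$, $\kappa_j\le\kappa$ and $\Gamma^{(k)}\le\Gamma^*$, we get
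$$\Gamma^{(t_l)}\le\kappa\Gamma^{(k)}+\alpha(1-\kappa)\Gamma^*\le\alpha\big(\kappa_j\Gamma^{(k)}+(1-\kappa_j)\Gamma^*\big).$$
Multiply by $1/C_j+1/c_j$ and apply (2) to $x^{(t_l)}$. This gives
$$x_j^{>k}\ge\Delta_{jk}-\alpha\Gamma^{(k)}/C_j-\alpha\Gamma^*/c_j.$$
Hence $K_{jk}+x_j^{>k}\ge R_{jT}-\alpha\Gamma^*/c_j$ for all $k\ge0$. Lemma 1 and Corollary 1 now give an assignment with
$$R_{jT}-\alpha\Gamma^*/c_j\le y_j\le L_{jT}+\alpha\Gamma^*/C_j.\qquad∎$$

### 4.2. The Exact Frontier for One Station

Drop the station index and put $\gamma=cC/(c+C)$. With ample supply and no forecasts, the minimax cost is $\Gamma_\emptyset=\gamma\Delta_0$. For $\alpha\ge1$ and $\eta\ge0$, define
$$\phi(z)=1+\alpha\kappa\ln z-(\alpha-1)(z-1)-\eta z,\qquad \beta^*(\alpha,\eta)=\max\Big\{1,\ \sup_{z\ge1}\phi(z)\Big\}.$$

**Theorem 3.** *Consider the fluid model with one station and nested predictions containing the demand.*

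*(a) Suppose Assumption 1 holds and $\beta\ge\beta^*(\alpha,\eta)$. Then Greedy with caps $L_t+(\alpha\Gamma^{(t)}+\eta\Gamma_\emptyset)/C$ has cost at most $\alpha\Gamma^*+\eta\Gamma_\emptyset$.*

*(b) If $1\le\beta<\beta^*(\alpha,\eta)$, then no randomized policy that is ignorant of the future widths has this guarantee on all instances. This holds even for one pool with known rates.*

Three cases are worth recording.

- For $\eta=0$ and $\beta=1$, the optimal ratio is $1+c/C$. So Theorem 2(c) is tight at $\beta=1$.
- For $\eta=0$ and $1<\alpha<1+c/C$,
$$\beta^*=\alpha(1-\kappa)+\alpha\kappa\ln\frac{\alpha\kappa}{\alpha-1}.$$
Together with Theorem 2(c), this shows that for fixed $\kappa$, ratio $1+\varepsilon$ on networks takes supply factor $\Theta(\log(1/\varepsilon))$.
- For $\alpha=\beta=1$, the optimal regret coefficient is $\eta=\kappa/e$.

#### 4.2.1. Proof of Theorem 3

**Part (a).** Put $g_t=\Gamma^{(t)}/\gamma$ and $\hat g_t=\alpha g_t+\eta\Delta_0$. Note that $\gamma/C=\kappa$ and $\gamma/c=1-\kappa$. By Lemma 1 and Corollary 1, it suffices to find a plan feasible for $\beta s$ whose tails are at least
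$$N_0=R_0-(1-\kappa)\hat g_T,\qquad N_k=\Delta_k-\kappa\hat g_k-(1-\kappa)\hat g_T\quad(1\le k\le T).$$
This sequence is nonincreasing. Also $N_T\le0$, because (2) gives $\Delta_T\le g_T$.

We may assume $N_0>0$. Let $\tau$ be the first index with $N_\tau\le0$. Some pool has $\rho_{i\tau}>0$. Otherwise every plan would have zero tail after day $\tau-1$, and (1) or (2) would give $N_{\tau-1}\le0$.

*Reduction to one supply constraint.* We want to hire $N_{t-1}^+-N_t^+$ on each day $t\le\tau$. For a vector $\Lambda>0$, put
$$r_t=\min_i\Lambda_i/\rho_{it},\qquad V=\sum_i\Lambda_is_i.$$
By the separating hyperplane theorem, these hires are feasible for $\beta s$ if, for every $\Lambda>0$,
$$Q:=\sum_{t\le\tau}r_t(N_{t-1}^+-N_t^+)=r_1N_0+\sum_{k=1}^{\tau-1}(r_{k+1}-r_k)N_k\le\beta V.$$

Fix $\Lambda$. Put $\bar u=r_\tau-\kappa r_1$ and partition $(0,\bar u]$ into
$$I_0=(0,(1-\kappa)r_1],\qquad I_k=(r_k-\kappa r_1,\ r_{k+1}-\kappa r_1]\quad(1\le k<\tau).$$
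Let $D=\Delta_k$ on $I_k$ for $k\ge0$. Let $G=g_k$ on $I_k$ for $k\ge1$, and $G=g_T$ on $I_0$. Write $\bar D\le\Delta_0$ for the average of $D$, and put
$$V_0=r_1(L_0+\kappa\Delta_0),\qquad V'=V-V_0.$$
Since $(1-\kappa)r_\tau=(1-\kappa)\bar u+\kappa|I_0|$, substitution gives
$$Q=V_0+\bar u\bar D-\alpha\kappa\int_0^{\bar u}G-\alpha(1-\kappa)\bar ug_T-\eta\Delta_0\bar u.\tag{4}$$

*What the benchmark's plans imply.* Let $u\in I_t$ with $t\ge1$, and put $r=u+\kappa r_1$. Price the hires that $x^{(t)}$ makes on day $k$ at $\min(r_k,r)$. Their total price is at most $V$. Summing by parts and using (1) and (2), we obtain
$$V'\ge\int_0^uD-ug_t.$$
The same argument applies to $x^{(T)}$ at $u=\bar u$. As $D$ is nonincreasing,
$$G(u)\ge\bar D-V'/u\quad(u\notin I_0),\qquad g_T\ge\bar D-V'/\bar u.\tag{5}$$

If $V'\le0$, then $G$ and $g_T$ are at least $\bar D-V'/\bar u\ge0$. So (4) gives $Q\le V_0+V'=V$.

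If $V'>0$, put $z=\bar u\bar D/V'$. For $z\le1$, (4) again gives $Q\le V$. For $z>1$, (5) gives $G(u)\ge(\bar D-V'/u)^+$ on all of $(0,\bar u]$. Therefore
$$\int_0^{\bar u}G\ge V'(z-1-\ln z),\qquad \bar ug_T\ge V'(z-1),\qquad \Delta_0\bar u\ge V'z.$$
Substituting in (4) yields $Q\le V_0+V'\phi(z)\le\beta^*V$.

**Part (b).** Choose $z>1$ with $\phi(z)>\beta$. Take $[L_0,R_0]=[0,1]$, $\rho_t=1/t$ and $s=T/z>1$. In schedule $k$, for $1\le k<T$, the interval stays $[0,1]$ through day $k$ and the demand is revealed on day $k+1$.

Put $f_k=(1-\frac{s-1}{k+1})^+$. Hiring $\kappa f_k$ on day 1 and $1-f_k$ on day $k+1$ shows that $\Gamma^*\le\gamma f_k$ for schedule $k$.

Suppose a policy has the guarantee. For $k<T$, let $X_k$ be its expected level after $k$ uninformative days. Schedule $k$ with demand 0 forces
$$X_k\le\kappa(\alpha f_k+\eta).$$
Schedule $T-1$ with demand 1 forces an expected final level
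$$X_T\ge1-(1-\kappa)(\alpha f_{T-1}+\eta).$$
The expected supply used in this last run is $TX_T-\sum_{k<T}X_k\le\beta s$. Divide by $s$ and let $T\to\infty$. This gives
$$\beta\ge z-\alpha(1-\kappa)(z-1)-\alpha\kappa\int_1^z\Big(1-\frac1u\Big)du-\eta z=\phi(z),$$
a contradiction. ∎

## 5. Extension: Bayesian Forecasts with Unknown Evolution

**The Bayesian environment.** Let $d$ be a rational-valued random vector on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. On day $t$ the platform sees the conditional law $P_t$ of $d$ given $\mathcal F_t$. It knows the availability curves, but not the law of future forecasts.

Let $\mathrm{OPT}$ be the least expected utilitarian cost of an adapted dedicated policy with supply $s$ that knows this law. Put $\bar c=\max_jc_j$ and $S=\sum_is_i$.

**Theorem 4.** *Consider the fluid model.*

*(a) Suppose Assumption 1 holds, and let $\varepsilon,\delta\in(0,1)$. On every network, some flexible policy that does not know the law of future forecasts, with supply factor*
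$$\beta=1+\frac{2(1+4\varepsilon)}{\varepsilon^2}\ln\frac2\delta,$$
*has expected cost at most*
$$\frac{2(1+4\varepsilon)}{1-\varepsilon}\,\big(\mathrm{OPT}+\delta\bar cS\big).$$

*(b) Let $\alpha\ge1$, let $h\ge1$ be an integer, and let $\delta\le\frac14(16\alpha)^{-h}$. Without knowledge of that law, guaranteeing $\alpha(\mathrm{OPT}+\delta\bar cS)$ requires $\beta\ge(h-1)/24$, even with one pool and one station.*

We prove (a) here and (b) in Section EC.2.

**The policy.** Rescale quantities so that all demands are integers and $s_i\rho_{it}\ge1$ whenever $\rho_{it}>0$. A *unit* is a pair $e=(j,k)$ with $1\le k\le\max d_j$. It is *needed* if $d_j\ge k$. The policy opens units over time and runs Greedy, with $K_{jt}$ equal to the number of open units at station $j$.

Put $\lambda=2(1+4\varepsilon)/\varepsilon^2$. For each possible demand vector, the policy keeps a *ledger* of hypothetical reservations. A ledger has a load $\ell_i$ for each pool, initially zero, and prices
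$$\Lambda_i=\varepsilon\delta\bar c\,\exp\big(\ell_i/(\lambda s_i)\big).$$
In a ledger, a unit is *secured for day $\tau$* if it is not needed, has been written off, or holds a reservation for day $\tau$ or later. Each unit also has one counter $\chi_e$, initially zero.

> **Algorithm 2.** On each day $t=0,\dots,T$, process each closed unit $e=(j,k)$ in turn.
>
> 1. Consider each demand vector in the support of $P_t$ whose ledger does not secure $e$ for day $t+1$. Put $\pi(\tau)=\min_i\Lambda_i/\rho_{i\tau}$ over compatible pools, with $\pi(T+1)=\infty$.
>    - If $\pi(t+1)>\varepsilon c_j$, propose to write $e$ off, with bill $c_j$.
>    - Otherwise take the last $\tau$ with $\pi(\tau)\le2\pi(t+1)$. Propose to reserve a worker for day $\tau$ by adding $1/\rho_{i\tau}$ to the load of a minimizing pool, with bill $\pi(\tau)$.
>
>    All other ledgers have bill zero.
> 2. Let $\bar b$ be the expected bill under $P_t$, and put $o=C_jP_t(d_j<k)$.
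> 3. If $t\ge1$ and $\bar b\ge(1-\chi_e)o$, open $e$, discard the proposals and set $\chi_e=1$. Otherwise carry out the proposals and, if $t\ge1$, add $\bar b/o$ to $\chi_e$.

*Proof of Theorem 4(a).* Define $w_{et}$ as a fraction of the day-$t$ bill for $e$ in the ledger of the realized demand. The fraction is 1 if the proposals are carried out. If $e$ is opened, the fraction is $(1-\chi_e)o/\bar b$, using the old counter and $0/0=0$. After $e$ is opened, $w_{et}=0$. Put $W=\sum_{e,t}w_{et}$.

Let $\chi_{et}$ be the increase of the counter on day $t$. For $t\ge1$, the rule gives
$$\mathbb E[w_{et}\mid\mathcal F_t]=\mathbb E\big[C_j\mathbf 1\{e\text{ not needed}\}\,\chi_{et}\mid\mathcal F_t\big].\tag{6}$$
From now on, all prices refer to the ledger of the realized demand.

*Our expected cost is at most $2\,\mathbb EW$.* A reservation at pool $i$ requires $\Lambda_i\le2\varepsilon\bar c$ and adds at most $s_i$ to the load. Hence $\ell_i\le\lambda s_i\ln(2/\delta)+s_i=\beta s_i$.

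Every needed unit is either written off or opened on a day for which it holds a valid reservation. Hire one worker for each unit of the second kind, on its opening day and from its reserved pool. This plan obeys the caps and is feasible for $\beta s$.

Apply Corollary 1 to this plan. Our understaffing cost is at most the total of the write-offs, which is at most $W$. Our overstaffing at a station is at most the number of its open units that are not needed. Open units have $\chi_e=1$, so by (6) the expected overstaffing cost is at most $\mathbb EW$.

*Bounds on the bills.* For successive reservation proposals of one unit, the base price $\pi(t+1)$ more than doubles. This follows from the choice of $\tau$ and the fact that prices never fall. So the reservation bills up to any day sum to at most four times the last of their base prices. A write-off bill is less than $\pi(t+1)/\varepsilon$.

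Let $\bar\Lambda$ denote the final prices. For every compatible pool $i$ and every day $\tau$, it follows that
$$\sum_tw_{et}\le(1+4\varepsilon)c_j\mathbf 1\{e\text{ needed}\},\qquad \sum_{t<\tau}w_{et}\le\Big(4+\frac1\varepsilon\Big)\frac{\bar\Lambda_i}{\rho_{i\tau}}.\tag{7}$$

Since $\exp(u)-1\le2u$ on $[0,1]$, carrying out a reservation raises $s_i\Lambda_i$ by at most $2/\lambda$ times its bill. Thus
$$\sum_is_i\bar\Lambda_i\le\varepsilon\delta\bar cS+2W/\lambda.\tag{8}$$

*Comparison with the optimum.* Let the optimal policy fill each station's units in order. Let $x^*_{ei\tau}$ be the fraction of $e$ that it hires from pool $i$ on day $\tau$, and let $u_e^*$ be the fraction it never hires. Then
$$W=\sum_eu_e^*\sum_tw_{et}+\sum_{e,i,\tau}x^*_{ei\tau}\sum_{t\ge\tau}w_{et}+\sum_{e,i,\tau}x^*_{ei\tau}\sum_{t<\tau}w_{et}.$$

- By (7), the first term is at most $1+4\varepsilon$ times the optimum's understaffing cost.
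- The variable $x^*_{ei\tau}$ is $\mathcal F_\tau$-measurable and $\sum_t\chi_{et}\le1$. So by (6), the second term has expectation at most the optimum's expected overstaffing cost.
- By (7), the optimum's supply constraints and (8), the third term is at most $(1+4\varepsilon)\delta\bar cS+\varepsilon W$.

Therefore $(1-\varepsilon)\,\mathbb EW\le(1+4\varepsilon)(\mathrm{OPT}+\delta\bar cS)$. ∎

## 6. Conclusion & Future Directions

Under ordered attrition, postponing station assignments lets a platform source workers online at least as well as a dedicated planner who knows all future caps and rates. In the fluid model, this gives guarantees for both adversarial and Bayesian forecasts that need no model of forecast evolution and do not deteriorate as the network grows.

**Future research.** The exact frontier on networks is open for $\beta>1$, as is the best constant in Theorem 4. So is the minimax problem with random departures when overstaffing is charged in expectation.

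## EC.1. Further Related Work

*Robust planning with improving information.* FMNN is the closest work. The staffing model, program (1), the argument of Lemma 2 and the use of a capped greedy rule for one pool are theirs. Lemma 1 is a variant of their emulator. With known widths they are exactly optimal for arbitrary pools, whereas we treat unknown widths under Assumption 1. Bertsimas et al. (2010), Gupta et al. (2013) and Xin and Goldberg (2022) also take a description of future uncertainty as input.

*Online matching and impatience.* Irrevocable assignment causes the losses found by Karp et al. (1990) and Azar et al. (1995). Proposition 1(a,b) adapts the latter's halving construction. When nobody departs, augmenting paths maintain a maximum matching (see Bernstein et al. 2019). Deferred assignment also underlies the flexible products of Gallego and Phillips (2004). Serving the least patient first is a classical idea (Panwar et al. 1988), and Cygan et al. (2013) give approximations for valued customers who leave at random. We know of no earlier counterpart of Theorem 1, in which unhired workers leave without notice and the network is arbitrary.

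*Cost balancing.* Identity (6) and its use follow Levi et al. (2007). Levi et al. (2008) obtain a 2-approximation for one product with per-period capacities and no extra supply. Our counter is close to the stopping rules of Ma and Tzamos (2023), and the exponential prices follow Awerbuch et al. (1993). The new step in Theorem 4 is that Corollary 1 permits a different use of the shared supply in every demand scenario.

*Competitive analysis.* Resource augmentation as a substitute for foresight is the theme of Kalyanasundaram and Pruhs (2000). Raising the caps with a running lower bound resembles the threat-based rules of El-Yaniv et al. (2001). The constant $1/e$ arises from a similar integral in Bergemann and Schlag (2008).

## EC.2. Missing Proofs

### EC.2.1. Proof of Corollary 1

Apply Theorem 1 with pool sizes $\lfloor M\beta s_i\rfloor$ and caps $\lfloor MK_{jt}\rfloor$. Let $P$ hire $\lfloor Mx_{ijt}\rfloor$ workers, as far as they are available. It obeys the caps. By the law of large numbers, $y_j^P/M\to x_j^{>0}$ in probability as $M\to\infty$.

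For a vector $v$ of workers per pool, let $f(v,K)$ be the maximum amount that can be placed under caps $K$. This maximum-flow value is continuous and positively homogeneous. Suppose Greedy has hired $v$ and has $a$ workers available in pool $i$. In both models it then hires $f(v+a\mathbf e_i,K)-f(v,K)$ from that pool. By induction over days and pools, its scaled hires converge in probability to those of fluid Greedy.

The triples of hires, lower bounds and caps that admit the required assignment form a polyhedral cone. This cone is closed, so the conclusion of Theorem 1 passes to the limit. ∎

### EC.2.2. Proof of Proposition 1

For (a) and (b), let the pools be the leaves of a complete binary tree of depth $h$, each with supply 2. Put
$$T=2h,\qquad \rho_t=h^{-t},\qquad a_k=2^{h-k-1}\rho_{2k+1}\quad(0\le k<h).$$
Choose a uniformly random root-to-leaf path $v_0,\dots,v_h$. Let $B_k$ be the subtree at the child of $v_k$ that is not on the path.

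**(a)** The stations are the internal nodes, and each is compatible with the leaves below it. A station at depth $k$ has range $[0,a_k]$. The demand of $v_k$ is revealed on day $2k+1$, and the demands in $B_k$ are revealed on day $2k+2$.

We have $\Gamma^*=0$. Each leaf in $B_k$ spends at most one unit of supply on $v_k$. Splitting each demand in $B_k$ evenly among its own leaves costs a leaf at most $1/(2h)$ for each of at most $h$ ancestors.

A policy with a finite ratio must therefore have zero cost. So it cannot hire for $v_k$ before day $2k+1$. Let every demand take its largest value, and suppose $\beta<h/8$. After day $2k+1$, the leaves below $v_k$ can provide at most
$$2\beta\,2^{h-k}\rho_{2k+2}<a_k/2$$
workers. Hence the policy hires at least $a_k/2$ from them on day $2k+1$. This uses at least $1/4$ unit of supply per leaf on average.

Given the history, $v_h$ is uniform among these leaves. Its expected total use is thus at least $h/4>2\beta$, a contradiction.

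**(b)** Use one station with range $[0,\sum_ka_k]$, whose width falls by $a_k$ on day $2k+1$. Let the pools in $B_k$ vanish after day $2k+2$. Again $\Gamma^*=0$.

Keep the upper endpoint fixed, and let the demand equal it. A zero-cost policy hires at most $\sum_{l<k}a_l$ before day $2k+1$. If $\beta<h/8$, it hires less than $a_k/2$ after that day. So it hires at least $a_k/2$ on that day from the leaves below $v_k$, before learning $v_{k+1}$. The contradiction follows as in (a).

**(c)** Station 0 has known demand 1, and stations 1 and 2 have range $[0,1]$. All pools have size 1 and no attrition before their deadlines. For $l\in\{1,2\}$:

- pool $A_l$ serves stations 0 and $l$ and has deadline 1;
- pool $B_l$ serves station $l$ and has deadline 2.

A further pool $Z$ serves station 0 and has deadline 3. One demand $d_l$ is revealed on day 3, and the other on day 2.

A flexible policy that knows $l$ has zero cost. It hires all of $A_l$, serves the other station from its own pool on day 2, and hires $d_l$ from $Z$.

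Now consider a zero-cost policy that does not know $l$. Both demands may be zero, so it hires at most 1 in total from $A_1$ and $A_2$, and nothing from $B_l$. For one choice of $l$, it hires at most $1/2$ from $A_l$ in expectation. The demand $d_l=1$ then gives positive cost, whatever the supply factor. ∎

### EC.2.3. Proof of Theorem 4(b)

Take $c=C=1$, $s=2$, $T=h+1$, $\rho_1=1$ and $\rho_{k+1}=2^{1-k}$ for $1\le k\le h$. The demand takes the values $D_k=1-2^{-k}$ for $0\le k\le h$, with
$$\Pr(d<D_k)=p_k:=\tfrac14(16\alpha)^{k-h}\qquad(1\le k\le h).$$
In forecast process $k$, for $1\le k\le h$, nothing is learned through day $k$ and the demand is revealed on day $k+1$.

A policy that knows $k$ can hire $D_{k-1}$ on day 1 and any remaining demand on day $k+1$. Hence
$$\mathrm{OPT}\le\sum_{l<k}p_l2^{-l}\le\frac{p_k2^{-k}}{7\alpha}.$$
Also $2\alpha\delta\le p_k2^{-k}/4$. So the promised cost in process $k$ is at most $p_k2^{-k}/2$.

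Let $X_k$ be the policy's expected level after $k$ uninformative days. Its expected overstaffing in process $k$ is at least $p_k(X_k-D_{k-1})$. Therefore $X_k\le D_{k-1}+2^{-k-1}$.

In process $h$, the event $d=D_h$ has probability $3/4$. Given this event, the expected final level must be at least $D_h-2^{-h}/6$. The expected amount hired after day $k$ is then at least $2^{-k}/3$. Summing by parts, the expected supply used on this event is at least
$$\sum_{k=2}^h\Big(\frac1{\rho_{k+1}}-\frac1{\rho_k}\Big)\frac{2^{-k}}3=\frac{h-1}{12}.$$
This quantity is at most $2\beta$, which proves the claim. ∎
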